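# Identification of independent latent competing risks from all-cause survival regression: a characterization for analytic links

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study survival regression models with an unknown number of independent latent risks when the cause of failure is never recorded. Each risk has cumulative hazard $G(f(\boldsymbol x)A(t))$, where the analytic link $G$, the smooth regression function $f$ and the strictly increasing baseline $A$ are unknown. An unknown additive hazards term is also allowed, and it absorbs the risks of Cox type. We assume that the other risks have functionally distinct regression functions, which two continuous covariates permit for any number of risks. We then determine all representations of a given survival function. The number of these risks is identified. Their regression functions and baselines are identified, up to scale and a common power, exactly when the link is not of generalized proportional odds type. For mean-one frailties whose Laplace exponents grow more slowly than every power, every non-gamma frail risk is fully identified, and a gamma risk is identified up to one constant. Without gamma frailties, this gives posterior consistency for the frail risks at prior almost every parameter.

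*Keywords:* Survival analysis, Competing risks, Frailty, Identifiability, Bayesian nonparametrics.

## 1 Introduction

A survival time is often the first of several failure times, each with its own cause, and in many studies the cause is not observed. Models with latent causes have long been fitted to such data, see Berger and Sun (1993) and Louzada-Neto (1999). Riva-Palacio, Leisen and Griffin (2022) gave a Bayesian nonparametric version, the generalized additive neutral to the right (GANTR) model
$$S_{\boldsymbol x}(t)=\mathbb P[Y>t\mid \boldsymbol x]=\exp\Big\{-\sum_{j}f_j(\boldsymbol x)\mu_j(0,t]\Big\}.\tag{1}$$
Each summand is the cumulative hazard of an independent Cox (1972) risk, and the fitted summands are used to describe subpopulations. Those authors suggest frailties and accelerated failure time effects as extensions.

This interpretation requires the data to determine the latent risks. In (1) with flexible regression functions they do not, since hazard can be moved between summands without changing the sum. We ask which latent risks can be recovered from the all-cause survival function.

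For a single risk with a frailty of finite mean, identification was proved by Elbers and Ridder (1982). Ridder (1990) showed that for a general link it holds up to a power transformation. For several risks, Heckman and Honoré (1989) and Abbring and van den Berg (2003) used covariates to overcome the nonidentifiability found by Tsiatis (1975). See also Lee and Lewbel (2013) and Shih et al. (2026). The theorems of Heckman and Honoré and of Abbring and van den Berg allow dependent risks, which we do not. However, they use the observed cause and require the regression functions to vary freely of one another. Without the cause, the classical results concern parametric families (Anderson and Ghurye, 1977; Basu and Ghosh, 1980).

Uniqueness of additive decompositions has also been studied outside survival analysis. Sums of functions of linear indices are unique up to polynomials (Diaconis and Shahshahani, 1984; Yuan, 2011). The same fact underlies the Darmois–Skitovich theorem (Kagan et al., 1973) and the special role of the normal law in independent component analysis (Comon, 1994). Lachapelle et al. (2023) identify additive components of unknown latent coordinates under a linear independence condition on derivatives. Their coordinates vary freely, which here would require at least as many covariates as risks.

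In this paper we consider the model
$$-\log S_{\boldsymbol x}(t)=\sum_{j=1}^dG_j\big(f_j(\boldsymbol x)\mu_j(0,t]\big)+B(\boldsymbol x,t),\tag{2}$$
where $B$ is a finite sum of products of a function of $\boldsymbol x$ and a function of $t$. Everything on the right is unknown, including $d$. The links $G_j$ are analytic and not of Cox type, which is automatic for nonconstant frailties of finite mean. The $f_j$ are smooth and pairwise functionally distinct, and the $\mu_j$ have full support.

Theorem 1 describes all representations of a given survival function. It allows any number of risks with only two continuous covariates, which may vary over an arbitrarily small open set. The follow-up may be arbitrarily short, and no exclusion restrictions are needed. Two families of links are exceptional, as the normal law is in independent component analysis. They are the families built on the proportional hazards and proportional odds models. Theorem 2 applies this to a class of frailties that contains the log-normal, Weibull and gamma laws. In that class, adding any non-gamma frailty to a risk in (1) makes the risk identifiable.

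Section 2 classifies the links and Section 3 defines the model. Section 4 states the results, Section 5 gives examples and Section 6 concludes. All proofs are in the supplementary material that follows Section 6.

## 2 Preliminaries

**Definition 1.** A function $K(x,t)$ on a product of two sets has *finite rank* if $K(x,t)=\sum_{i=1}^r u_i(x)v_i(t)$ for some finite $r$. The least such $r$ is its rank.

The cumulative hazard in (1) has finite rank, as does that of the additive model of Aalen (1989). An *exponential polynomial* is a finite sum $\sum_iP_i(w)e^{s_iw}$ with polynomials $P_i$ and complex numbers $s_i$.

**Definition 2.** A *link* is a real analytic, strictly increasing function $G:(0,\infty)\to(0,\infty)$ with $G(0+)=0$. Put $k(w)=G(e^w)$. The link is of *Cox type* if $k$ is an exponential polynomial. It is of *odds type* if
$$k(w)=\theta\log(1+ce^{\lambda w})+Q(w),\qquad \theta\neq0,\quad c,\lambda>0,\tag{3}$$
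for an exponential polynomial $Q$. Otherwise it is *regular*.

In (3), $k'$ has poles at $\{(2n+1)\pi i-\log c\}/\lambda$, $n\in\mathbb Z$, each with residue $\theta$. So the two types are disjoint and $(\theta,c,\lambda)$ is determined by $G$. The link $G(u)=u$ gives proportional hazards and $G(u)=\log(1+u)$ gives proportional odds. The links $\theta\log(1+u/\theta)$ form the odds-rate family of Dabrowska and Doksum (1988).

A *frailty* is a random variable $V\ge0$ with mean one. Its Laplace exponent $\psi(u)=-\log\mathbb E[e^{-uV}]$ is a link. The next result lists the frailties whose links are not regular.

**Proposition 1.** *The link $\psi$ is of Cox type if and only if $V=1$ almost surely. It is of odds type if and only if*
$$\psi'(u)=v_0+\frac{1-v_0}{1+cu^{1/n}}\tag{4}$$
*for some $v_0\in[0,1)$, $c>0$ and $n\in\{1,2,\dots\}$. Each function (4) arises from a frailty.*

The case $n=1$ gives the gamma and shifted gamma laws. The case $n=2$ contains the inverse gamma law with shape $3/2$, for which $\psi(u)=\sqrt{2u}-\log(1+\sqrt{2u})$.

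**Definition 3.** We denote by $\mathcal V$ the class of frailties such that $\psi(u)=o(u^\varepsilon)$ as $u\to\infty$, for every $\varepsilon>0$.

Since $\psi(u)\le1-\log\mathbb P[V\le1/u]$, this class contains the gamma, Weibull, log-normal and rescaled beta laws, and every frailty with an atom at zero. It does not contain the constant frailty or the inverse Gaussian laws.

## 3 Survival regression model

Let $\mathbb X\subset\mathbb R^p$ be nonempty, open and connected, and let $0<\tau<\infty$. For smooth (that is, $C^\infty$) functions $f,g$ on $\mathbb X$, we write $\mathrm df\wedge\mathrm dg$ for the collection of $2\times2$ minors of the Jacobian of $(f,g)$. A smooth map is *flat* at a point if it vanishes there together with all its derivatives.

**Condition 1.** None of the maps $\mathrm df_j$, and none of the maps $\mathrm df_i\wedge\mathrm df_j$ with $i\ne j$, is flat at a point of $\mathbb X$.

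For analytic $f_j$ this says only that each is nonconstant and that each pair has nonparallel gradients somewhere. For $f_j(\boldsymbol x)=e^{\langle\boldsymbol\beta_j,\boldsymbol x\rangle}$ it says that the $\boldsymbol\beta_j$ are nonzero and pairwise nonparallel. It can hold for every $d$ when $p=2$.

**Definition 4.** A *latent risk representation* of $S$ is an identity (2) on $\mathbb X\times(0,\tau)$, with $0\le d<\infty$, in which

i) $G_1,\dots,G_d$ are links, none of Cox type;

ii) $f_1,\dots,f_d$ are positive and smooth and satisfy Condition 1;

iii) each $\mu_j$ is a finite measure on $(0,\tau)$ giving positive mass to every nonempty open subinterval;

iv) $B$ has finite rank.

We write $A_j(t)=\mu_j(0,t]$ and $\Lambda_j(t\mid\boldsymbol x)=G_j(f_j(\boldsymbol x)A_j(t))$.

A risk of Cox type has finite rank, so it belongs in $B$. No sign or smoothness condition is placed on $B$. The $\mu_j$ may be continuous or purely atomic, so realizations of completely random measures with full support are covered. The choice $A_j(t)=t$ gives an accelerated failure time risk with baseline cumulative hazard $G_j$. Our main special case adds independent individual frailties to (1).

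**Definition 5.** A *frailty GANTR model* is
$$S_{\boldsymbol x}(t)=\prod_{j=1}^{D}\mathbb E\big[e^{-V_jf_j(\boldsymbol x)\mu_j(0,t]}\big],\tag{5}$$
where $0\le d\le D<\infty$. The first $d$ risks are *frail*: $V_j\in\mathcal V$, and their $f_j$ and $\mu_j$ satisfy ii) and iii) above. The others are *frailty-free*: $V_j=1$, $f_j$ is continuous and nonnegative, and $\mu_j$ is any finite measure.

By Proposition 1, (5) is a latent risk representation with $G_j=\psi_j$.

## 4 Identifiability characterization

We use tildes for the components of a second representation.

**Theorem 1.** *Suppose that two latent risk representations have the same survival function on $\mathbb X\times(0,\tau)$. Then $\tilde d=d$ and, after relabelling, the following holds for each $j$.*

*i) If $G_j$ is regular, there are constants $a,a',\gamma>0$ such that*
$$\tilde f_j=af_j^{\gamma},\qquad \tilde A_j=a'A_j^{\gamma},\tag{6}$$
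*and $Q_j(w)=G_j(e^w)-\tilde G_j(aa'e^{\gamma w})$ is an exponential polynomial.*

*ii) If $G_j$ is of odds type with parameters $(\theta,c,\lambda)$, then $\tilde G_j$ is of odds type with parameters $(\theta,\tilde c,\tilde\lambda)$, and there are $a>0$ and $b\in\mathbb R$ such that*
$$\tilde f_j^{\tilde\lambda}=a(f_j^\lambda-b),\qquad \tilde c\tilde A_j^{\tilde\lambda}=\frac{cA_j^\lambda}{a(1+bcA_j^\lambda)}.\tag{7}$$

*Conversely, let $(\tilde G_j,\tilde f_j,\tilde\mu_j)_{j\le d}$ satisfy i)–iii) of Definition 4 and be related to a given representation in this way. Then they represent the same survival function for a suitable $\tilde B$ of finite rank.*

The transformation (6) is already present for one risk observed on its own (Ridder, 1990). Thus, for a regular link, hiding a risk among others causes no further loss of identification of its regression function and baseline. For a link of odds type there is always a further loss, because every sufficiently small $b<0$ is admissible in (7).

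For frailties in $\mathcal V$, both the power and the exponential polynomial disappear.

**Theorem 2.** *Suppose that two frailty GANTR models have the same survival function on $\mathbb X\times(0,\tau)$. Then they have the same number $d$ of frail risks and, after relabelling, the following holds for each $j\le d$.*

*i) The frailties $V_j$ and $\tilde V_j$ have the same law.*

*ii) If $V_j$ is not gamma distributed, then $\tilde f_j=af_j$ and $\tilde\mu_j=\mu_j/a$ for some $a>0$. In particular $\tilde\Lambda_j=\Lambda_j$.*

*iii) If $V_j$ is gamma distributed with shape $\theta$, then for some $a>0$ and $b\in\mathbb R$,*
$$\tilde f_j=a(f_j-b),\qquad \tilde A_j=\frac{A_j}{a(1+bA_j/\theta)},\qquad \Lambda_j-\tilde\Lambda_j=\theta\log(1+bA_j/\theta).\tag{8}$$
*Every $b$ with $0<b<\inf f_j$ occurs for some frailty GANTR model with the same survival function.*

So a frail risk with $\inf f_j>0$ is identified if and only if its frailty is not gamma. If no frailty is gamma, the total cumulative hazard of the frailty-free risks is identified by subtraction. With continuous baselines, part ii) also identifies
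$$\int_0^tS_{\boldsymbol x}(s)\,\Lambda_j(\mathrm ds\mid\boldsymbol x),$$
the probability of failing from cause $j$ by time $t$.

The growth condition in Definition 3 can be exchanged for conditions on the background term and the regression functions.

**Corollary 1.** *In the setting of Theorem 1, suppose that all the $G_j$ are regular and that $B$ and $\tilde B$ do not depend on $\boldsymbol x$. Suppose also that either the range of $(f_1,\dots,f_d)$ has an interior point, or $f_j(\boldsymbol x)=e^{\langle\boldsymbol\beta_j,\boldsymbol x\rangle}$ for all $j$. Then $\tilde\Lambda_j=\Lambda_j$ for all $j$, and $\tilde B=B$.*

The functions $\tilde f_j$ are not assumed to be log-linear. The corollary covers inverse Gaussian frailties, and accelerated failure time risks with regular links such as the Gompertz link $e^u-1$.

We turn to Bayesian inference. Let $\mathcal D_n$ consist of $n$ independent copies of $(\min\{Y,C\},\mathbb 1_{\{Y\le C\}},\boldsymbol X)$, with follow-up restricted to $(0,\tau)$. We assume that the law of $(\boldsymbol X,C)$ is fixed and that $\boldsymbol X$ has full support in $\mathbb X$. We also assume that $C$ and $Y$ are independent given $\boldsymbol X$, with $\mathbb P[C\ge\tau\mid\boldsymbol X]>0$.

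**Corollary 2.** *Let $\Pi$ be a prior on a standard Borel space that measurably parameterizes frailty GANTR models with no gamma frailties. Let $\Psi$ be a bounded measurable function of the parameter $\vartheta$ which depends only on the unordered collection of pairs $(\text{law of }V_j,\Lambda_j)$, $j\le d$. Then, for $\Pi$-almost every $\vartheta_0$,*
$$\mathbb E\big[\,|\Psi(\vartheta)-\Psi(\vartheta_0)|\ \big|\ \mathcal D_n\big]\to0$$
*almost surely under $\vartheta_0$. In particular, the posterior probability of the true number of frail risks tends to one.*

## 5 Examples

### 5.1 Frailty-free and gamma risks

If $f_1>\varepsilon f_2$ for some $\varepsilon>0$, then
$$f_1A_1+f_2A_2=(f_1-\varepsilon f_2)A_1+f_2(A_2+\varepsilon A_1).$$
So two frailty-free risks cannot in general be separated. For gamma frailties, the ambiguity (8) comes from the identity
$$1+FA=(1+bA)\Big(1+(F-b)\frac{A}{1+bA}\Big).\tag{9}$$
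It reflects the familiar fact that a gamma frailty remains gamma among survivors (Vaupel et al., 1979). Theorem 2 shows that no other frailty in $\mathcal V$ has an identity of this kind.

### 5.2 A single covariate

When $p=1$, Condition 1 allows at most one frail risk. Without the condition, the number of frail risks need not be identified. For $x>0$ and $0<t<1/2$,
$$\log\Big(1+\frac tx\Big)+\log\Big(1+\frac{x}{1+x}\,\frac{t}{1-t}\Big)=\log\Big(1+\frac{t(1-t)}{x(1+x)}\Big)+\log\frac1{1-t}.$$
The left side has two risks with exponential frailties. The right side has one, together with a frailty-free risk.

### 5.3 A compound random measure prior

Let $p\ge2$ and give $d$ any prior. Given $d$, let $(\mu_1,\dots,\mu_d)$ be a compound random measure (Griffin and Leisen, 2017) with log-normal scores, gamma directing measure and Lebesgue base measure. Take $f_j(\boldsymbol x)=e^{\langle\boldsymbol\beta_j,\boldsymbol x\rangle}$, with a joint density for the $\boldsymbol\beta_j$, and log-normal frailties with unknown positive variances. Almost every draw satisfies Definition 5, so Corollary 2 applies, even when $d>p$.

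## 6 Conclusions

We have characterized what all-cause survival data determine about independent latent risks with analytic links and distinct regression functions. The Cox and odds-rate links are the usual modelling choices, and they generate the only two exceptional families. Within $\mathcal V$, every other frailty makes its risk identifiable.

We have not obtained rates of estimation, and recovery may be poor near an exceptional link. Corollary 2 holds at prior almost every parameter. It therefore says nothing about a fixed continuous baseline under a prior supported on atomic measures. The classification remains open for risks that share an index and for risks with unknown dependence.

## Supplementary material: proofs

### S1 Exponential polynomials

We use some elementary linear algebra. A kernel has rank at most $r$ if and only if all its minors of order $r+1$ vanish. This property is preserved by pointwise limits and by analytic continuation. In a shortest expansion $\sum u_i(y)v_i(h)$, the $u_i$ and the $v_i$ are bases for the spans of the two families of sections. They are therefore analytic when the kernel is, and the partial derivatives of the kernel then have finite rank.

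For a finite dimensional space $E$ of functions, let $E^\perp$ be the set of finitely supported signed measures that annihilate $E$. By interpolation at $\dim E$ points, a function annihilated by $E^\perp$ belongs to $E$. In particular, $E$ is closed under pointwise limits.

**Lemma 1.** *Let $k$ be analytic on $\mathbb R$.*

*i) Let $I$ be an open interval and let $\mathcal H\subset\mathbb R$ have an accumulation point in $\mathbb R$. Then $k(y+h)$ has finite rank on $I\times\mathcal H$ if and only if $k$ is an exponential polynomial.*

*ii) An exponential polynomial that tends to zero at $-\infty$, and is $o(e^{\varepsilon w})$ at $+\infty$ for every $\varepsilon>0$, is zero.*

*iii) If $k(-\infty)=0$ and $k(\cdot+s)-k$ is an exponential polynomial for some $s>0$, then $k$ is an exponential polynomial.*

*Proof.* i) The translates of an exponential polynomial span a finite dimensional space. Conversely, let $E$ be the span of $k(\cdot+h)|_I$, $h\in\mathcal H$. For $\nu\in E^\perp$, the analytic function $h\mapsto\int k(y+h)\nu(\mathrm dy)$ vanishes on $\mathcal H$ and hence identically. So, for fixed $h_0$, all derivatives $k^{(n)}(\cdot+h_0)$ lie in $E$, and $k$ solves a linear differential equation with constant coefficients. The same proof applies to holomorphic functions on discs.

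ii) Every element of the complex span of the translates has the same two properties. If this span were nonzero, it would contain an eigenfunction $e^{sw}$ of differentiation. This would require both $\operatorname{Re}s>0$ and $\operatorname{Re}s\le0$.

iii) With $Q=k(\cdot+s)-k$, we have $k(w)=\lim_N\sum_{n=1}^NQ(w-ns)$. The limit lies in the span of the translates of $Q$. ∎

*Proof of Proposition 1.* The function $\psi'$ takes values in $[0,1]$ and $\psi'(0+)=1$. It is strictly decreasing unless $V=1$. If $\psi$ is of Cox type, Lemma 1 ii) applied to $\psi'(e^w)-1$ gives $V=1$. The converse is clear.

Suppose (3) holds and put $n=\lceil1/\lambda\rceil$, so that $0\le n\lambda-1<\lambda$. Differentiate (3) and use
$$\frac v{1+v}=\sum_{i=1}^{n-1}(-1)^{i-1}v^i+(-1)^{n-1}\frac{v^n}{1+v},\qquad v=cu^\lambda.$$
This gives
$$\psi'(u)=\frac{c_0u^{n\lambda-1}}{1+cu^\lambda}+Q_0(\log u),$$
with $c_0\ne0$ and $Q_0$ an exponential polynomial. The first term is bounded, has a limit at zero and tends to zero at infinity. By Lemma 1 ii), $Q_0$ is a constant $v_0$. Since $\psi'(0+)>\psi'(\infty)$, we must have $n\lambda=1$, and (4) follows.

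Conversely, (4) is completely monotone and equals one at zero. It is therefore the derivative of the Laplace exponent of an infinitely divisible frailty. Reversing the expansion gives (3). ∎

### S2 Separation of the risks

The next lemma is proved by the elimination method of Abel (1823). It is a form of the finiteness of the space of abelian relations of a web, see Pereira and Pirio (2015).

**Lemma 2.** *Let $g_1,\dots,g_N$ be smooth on a nonempty open set $U$, where $\mathrm dg_1$ and $\mathrm dg_1\wedge\mathrm dg_i$, $i\ge2$, have no zeros. Let $F_i(\cdot,t)$ be smooth on $g_i(U)$ for each $t$ in a set $T$. If $\sum_iF_i(g_i(\boldsymbol x),t)$ has finite rank on $U\times T$, then $F_1$ has finite rank on $I\times T$ for some nonempty open interval $I\subset g_1(U)$.*

*Proof.* First consider tuples of smooth functions of one variable with $\sum_iF_i\circ g_i=0$. Suppose that, on a nonempty open set, all such tuples satisfy
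$$\sum_{i=1}^{n}\sum_{m=0}^{M_i}a_{im}(\boldsymbol x)F_i^{(m)}(g_i(\boldsymbol x))=0,$$
where the coefficients are smooth and do not depend on the tuple, and $a_{1M_1}$ has no zeros. This holds initially with $n=N$.

Let $n>1$. If $a_{nM_n}$ vanishes identically, drop its term. Otherwise, restrict to the set where it is nonzero and divide by it. Then apply a smooth vector field $W$ with $Wg_n=0$ and $Wg_1\neq0$, such as the projection of $\nabla g_1$ orthogonal to $\nabla g_n$. This removes the highest term in $F_n$ and creates no higher one. The new leading coefficient of $F_1$ is $a_{1M_1}Wg_1/a_{nM_n}$, which has no zeros.

After finitely many steps $F_n$ has disappeared, and we continue until only $F_1$ remains. Restricting to a curve parameterized by $g_1$, we find that $F_1$ solves a fixed linear differential equation with nonvanishing leading coefficient on an interval $I$. So the possible restrictions $F_1|_I$ form a finite dimensional space.

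Now take the linear span of the tuples $(F_i(\cdot,t))_i$, $t\in T$. By assumption, the map $(F_i)\mapsto\sum_iF_i\circ g_i$ has finite dimensional image on this span. Its kernel therefore has finite codimension, and the first part applies to the kernel. ∎

### S3 The functional equation

The next lemma is the main step. Its proof passes through an equation of addition type. Related equations are studied by Braden and Buchstaber (1997) and Lundberg (1999). The continuation in Step 2 and the argument in Step 4 adapt classical ideas on addition theorems and Briot–Bouquet equations, see Hille (1976).

**Lemma 3.** *Let $k,\tilde k$ be real analytic on $\mathbb R$, and suppose that neither is an exponential polynomial. Let $\varphi$ and $\eta$ be real analytic, with nonvanishing derivatives, on open intervals $I$ and $J$. Suppose that*
$$K(y,h)=k(y+h)-\tilde k(\varphi(y)+\eta(h))$$
*has finite rank on $I\times J$. Then at least one of the following holds.*

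*a) The derivatives $\varphi'$ and $\eta'$ are equal to the same constant.*

*b) Both $k$ and $\tilde k$ have the form (3), with the same $\theta$, and $e^{\tilde\lambda\varphi(y)}$ is a Möbius function of $e^{\lambda y}$.*

*Proof.* **Step 1: elimination of $\tilde k$.** Put $\kappa=k'$, $\tilde\kappa=\tilde k'$, $\alpha=1/\varphi'$ and $\beta=1/\eta'$. Applying $\alpha\partial_y-\beta\partial_h$ to $K$ gives
$$\{\alpha(y)-\beta(h)\}\,\kappa(y+h)=N(y,h)=\sum_{i=1}^ru_i(y)v_i(h),\tag{10}$$
where we take a shortest expansion. By Lemma 1 i), $\kappa(y+h)$ has finite rank on no open rectangle. If one of $\alpha,\beta$ is constant, then $\alpha-\beta$ depends on one variable only. It must then vanish identically, since otherwise we could divide by it on some rectangle. This is case a). From now on both $\alpha$ and $\beta$ are nonconstant.

**Step 2: meromorphic continuation.** Fix $y_0\in I$ and $h_0\in J$. Suppose that $\kappa$ is meromorphic on the disc of radius $\rho$ about $y_0+h_0$, as it is for small $\rho$. Choose $h_1,\dots,h_{r+1}\in J$ within $\rho/4$ of $h_0$ such that the functions $\kappa(\cdot+h_i)$ are linearly independent. The sections $N(\cdot,h_i)$ are linearly dependent, so for some constants $c_i$, not all zero,
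$$\alpha(y)=\frac{\sum_ic_i\beta(h_i)\kappa(y+h_i)}{\sum_ic_i\kappa(y+h_i)}.$$
Hence $\alpha$ is meromorphic for $|y-y_0|<3\rho/4$. So are the sections $N(\cdot,h)$ for real $h$ near $h_0$. These sections span the same space as the $u_i$, because the analytic functions $v_i$ remain independent on every subinterval. Thus the $u_i$ are meromorphic on that disc. In the same way, $\beta$ and the $v_i$ are meromorphic for $|h-h_0|<3\rho/4$.

Choose $q\in(2/5,3/5)$ such that $\alpha(y_0+qw)-\beta(h_0+(1-q)w)$ is not identically zero in $w$. This is possible because $\alpha(y)-\beta(h)$ vanishes on no open set. Along this line, (10) continues $\kappa(y_0+h_0+w)$ to $|w|<5\rho/4$. By iteration, all the functions in (10) are meromorphic on $\mathbb C$.

The poles of $\kappa$ are simple. Indeed, given $w$, choose $h$ so that $\beta$ and the $v_i$ are finite at $h$, $\alpha$ and the $u_i$ are finite at $w-h$, and $\alpha'(w-h)\ne0$. Then $\alpha-\beta(h)$ has at most a simple zero at $w-h$.

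Exchanging $k$ with $\tilde k$ and inverting $\varphi$ and $\eta$, we also find that $\tilde\kappa$ and $\tilde\alpha=\varphi'\circ\varphi^{-1}$ are meromorphic on $\mathbb C$, and that the poles of $\tilde\kappa$ are simple.

**Step 3: an algebraic curve.** Let $\mathcal M_1$ and $\mathcal M_2$ be the fields of meromorphic functions of $y\in\mathbb C$ and $h\in\mathbb C$. Let $\mathcal R=\mathcal M_1\otimes_{\mathbb C}\mathcal M_2$ be the ring of finite sums of their products. Applying $\partial_y-\partial_h$ to (10) and multiplying by $\alpha-\beta$ gives
$$(\alpha'+\beta')N=(\alpha-\beta)(\partial_yN-\partial_hN).\tag{11}$$
Moreover $N\notin(\alpha-\beta)\mathcal R$, since $\kappa(y+h)\notin\mathcal R$.

Regard $\mathcal M_1$ and $\mathcal M_2$ as vector spaces over the field $\mathbb K=\mathbb C(\xi)$ of rational functions, with $\xi$ acting as $\alpha$ and as $\beta$ respectively. Then
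$$\mathcal R/(\alpha-\beta)\mathcal R=\mathcal M_1\otimes_{\mathbb C[\xi]}\mathcal M_2=\mathcal M_1\otimes_{\mathbb K}\mathcal M_2.$$
The image of $N$ is nonzero. Write it as $\sum_im_i\otimes n_i$, with both families linearly independent over $\mathbb K$. By (11),
$$\sum_i\alpha'm_i\otimes n_i=\sum_im_i\otimes(-\beta'n_i).$$
Applying $\mathbb K$-linear functionals dual to the $n_i$ gives $\alpha'm_i=\sum_lL_{il}m_l$ for a matrix $L$ over $\mathbb K$. Substitution gives $-\beta'n_l=\sum_iL_{il}n_i$.

A polynomial over $\mathbb K$ therefore annihilates $\alpha'$ if and only if it annihilates $L$, and the same is true of $-\beta'$. So these two elements are algebraic over $\mathbb K$ with the same minimal polynomial. Clearing denominators, we obtain an irreducible $P\in\mathbb C[\xi,\chi]$ with
$$P(\alpha,\alpha')=0,\qquad P(\beta,-\beta')=0.$$

**Step 4: the curve is a sphere.** Let $\mathcal C$ be the compact Riemann surface of $P=0$. The maps $(\alpha,\alpha')$ and $(\beta,-\beta')$ lift to nonconstant holomorphic maps $z,\zeta:\mathbb C\to\mathcal C$. The meromorphic forms $\omega=\mathrm d\xi/\chi$ and $\tilde\omega=\omega/\xi$ satisfy, on $I$ and $J$,
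$$z^*\omega=\mathrm dy,\qquad z^*\tilde\omega=\mathrm d\varphi,\qquad \zeta^*\omega=-\mathrm dh,\qquad \zeta^*\tilde\omega=-\mathrm d\eta.\tag{12}$$
The first identity extends to all of $\mathbb C$. Since $(\alpha,\alpha')=(1/\tilde\alpha,-\tilde\alpha'/\tilde\alpha)\circ\varphi$, the map $z\circ\varphi^{-1}$ also extends to a holomorphic map $\tilde z:\mathbb C\to\mathcal C$, and $\tilde z^*\tilde\omega$ is the standard form on $\mathbb C$.

We claim that $\omega$ has no zeros. First, $z(\mathbb C)$ is dense. Otherwise, composing $z$ with a nonconstant meromorphic function whose only pole is in an omitted disc would contradict Liouville's theorem. Near a zero of $\omega$ there is a coordinate $\sigma$ with $\omega=\mathrm d(\sigma^n)$, $n\ge2$. Choose $y_1$ with $\sigma_1=\sigma(z(y_1))$ small and nonzero. Then
$$\sigma(z(y))^n=\sigma_1^n+y-y_1$$
near $y_1$, and by continuation on the disc $|y-y_1|<|\sigma_1|^n$. By continuity, $z$ reaches the zero of $\omega$ at $y=y_1-\sigma_1^n$. This contradicts $z^*\omega=\mathrm dy$. The same argument with $\tilde z$ shows that $\tilde\omega$ has no zeros.

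The divisor of a meromorphic form on a surface of genus $g$ has degree $2g-2$, so $g\le1$. If $g=1$, neither form has poles and their ratio $\xi$ is constant, which is false. Hence $\mathcal C$ is the Riemann sphere, and each form has two simple poles or one double pole. As the forms are not proportional, their sets of poles differ.

The remaining steps use only these facts, the relations (12), the finite rank of $K$ and the properties of $\kappa,\tilde\kappa$ from Step 2. All are symmetric in the two sides, as is conclusion b). We may therefore assume that $\omega$ has a pole at which $\tilde\omega$ is holomorphic and nonzero.

**Step 5: passage to the pole.** Choose a Möbius coordinate that puts this pole at $0$ and in which $\omega=\mathrm dz/(\lambda z)$, with $\lambda\in\mathbb C\setminus\{0\}$, or $\omega=-\mathrm dz/z^2$. By (12), respectively,
$$z(y)=c_1e^{\lambda y},\quad \zeta(h)=c_2e^{-\lambda h},\qquad\text{or}\qquad z(y)=\frac1{y+c_1},\quad \zeta(h)=\frac1{c_2-h}.$$
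In both cases
$$\frac{z'(y)\zeta'(h)}{(z(y)-\zeta(h))^2}=\ell(y+h),\tag{13}$$
where $\ell(w)=\{\log(1+ce^{\lambda w})\}''$ with $c=-c_1/c_2$ in the first case, and $\ell(w)=-(w+c_1-c_2)^{-2}$ in the second.

The kernel
$$\partial_y\partial_hK=\kappa'(y+h)-\tilde\kappa'(\varphi(y)+\eta(h))\,\varphi'(y)\eta'(h)\tag{14}$$
has some finite rank $r'$. Choose a complex direction $\delta$ such that $z(y_0+s\delta)$ and $\zeta(h_0-s\delta)$ tend to $0$ as $s\to+\infty$, and such that both paths avoid the poles of $\tilde\omega$. The first requirement holds for an open set of directions, and the second excludes only countably many. By (12), $\varphi$ and $\eta$ continue analytically along the two rays. The kernel (14) continues meromorphically, with rank at most $r'$.

Let $\Phi$ be a primitive of $\tilde\omega$ near $0$, so that $\Phi'(0)\ne0$. Evaluate at $(y+s\delta,h-s\delta)$, with $(y,h)$ in a fixed bidisc about $(y_0,h_0)$ and $s$ large. Then $\varphi+\eta=c_3+\Phi(z)-\Phi(\zeta)$ for a constant $c_3$. Let $\theta$, possibly zero, be the residue of $\tilde\kappa$ at $c_3$. The pole there is at most simple, and
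$$\frac{\Phi'(z)\Phi'(\zeta)}{(\Phi(z)-\Phi(\zeta))^2}-\frac1{(z-\zeta)^2}=\partial_z\partial_\zeta\log\frac{\Phi(z)-\Phi(\zeta)}{z-\zeta}$$
is holomorphic near $(0,0)$. Therefore
$$\tilde\kappa'(\varphi+\eta)\,\varphi'\eta'=\Big\{\frac\theta{(z-\zeta)^2}+R(z,\zeta)\Big\}z'\zeta',$$
with $R$ holomorphic near $(0,0)$.

The shift leaves $y+h$ unchanged, while $z'\zeta'\to0$ uniformly on the bidisc. By (13), the shifted kernels (14) converge, away from their poles, to $(\kappa'-\theta\ell)(y+h)$. This limit has rank at most $r'$. By Lemma 1 i), $\kappa'-\theta\ell$ is an exponential polynomial, and so $\theta\ne0$.

**Step 6: the real form.** Since $\kappa$ is real and finite on $\mathbb R$, the set of poles of $\ell$ avoids $\mathbb R$ and is invariant under conjugation. This rules out the second case, in which there is a single pole. In the first case the poles form an arithmetic progression with step $2\pi i/\lambda$. The line containing them must be vertical, so $\lambda$ is real. Conjugation invariance then makes $c$ and $\theta$ real, and the absence of real poles gives $c>0$. Replacing $(\lambda,c)$ by $(-\lambda,1/c)$ does not change $\ell$, so we may take $\lambda>0$. Integrating twice shows that $k$ has the form (3).

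Return to $I\times J$. We now know that the second term of (14) differs from $\theta$ times (13) by a kernel of finite rank. The left side of (13) is invariant under Möbius changes of coordinate. In a coordinate adapted to $\tilde\omega$ as in Step 5, it equals $\tilde\ell(\varphi+\eta)\varphi'\eta'$, where $\tilde\ell$ has one of the same two forms. Hence $\tilde\kappa'-\theta\tilde\ell$ is an exponential polynomial. The preceding paragraph gives (3) for $\tilde k$, with the same $\theta$. Finally, $e^{\lambda y}$ and $e^{\tilde\lambda\varphi(y)}$ are two Möbius coordinates of the same point $z(y)$. This proves b). ∎

### S4 Comparison of two risks

**Lemma 4.** *Let $G,\tilde G$ be links not of Cox type, with associated functions $k,\tilde k$. Let $A,\tilde A$ be as in Definition 4, and put $H=\log A$ and $\tilde H=\log\tilde A$. Let $\varphi$ be smooth with nonvanishing derivative on an open interval $I$. Suppose that*
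$$k(y+H(t))-\tilde k(\varphi(y)+\tilde H(t))$$
*has finite rank on $I\times(0,\tau)$. Then conclusion i) or ii) of Theorem 1, according to the type of $G$, holds for $f=e^y$ and $\tilde f=e^{\varphi(y)}$, for all $t$ and all $y$ in a nonempty open subinterval. The constants depend only on $(G,A,\tilde G,\tilde A)$.*

*Proof.* We first establish the regularity needed in Lemma 3. Let $E$ be the span of the sections as functions of $y$. There is $\nu\in E^\perp$ for which $F(h)=\int k(y+h)\nu(\mathrm dy)$ is nonconstant. Otherwise all translates of $k'$ would lie in $E$, contrary to Lemma 1 i). With $\tilde F(h)=\int\tilde k(\varphi(y)+h)\nu(\mathrm dy)$, we have
$$F(H(t))=\tilde F(\tilde H(t)).$$
Both functions are analytic. The range of $H$ is uncountable, so $\tilde F$ is also nonconstant.

The functions $H,\tilde H$ are strictly increasing and right continuous. For all $t_0$ outside a countable set, $F'(H(t_0))$ and $\tilde F'(\tilde H(t_0))$ are nonzero. Call such $t_0$ good. On some interval $[t_0,t_0+\varepsilon)$ we then have $\tilde H=\eta\circ H$, where $\eta=\tilde F^{-1}\circ F$ is analytic, with $\eta'>0$, on an open interval $J\ni H(t_0)$.

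The values $H(t)$ accumulate at $H(t_0)$. Testing against $E^\perp$ and using the identity theorem shows that $k(\cdot+h)-\tilde k(\varphi(\cdot)+\eta(h))\in E$ for all $h\in J$. The same implicit function argument, with $y$ and $h$ exchanged, shows that $\varphi$ is analytic on a subinterval. We replace $I$ by this subinterval. Lemma 3 now applies at every good $t_0$.

Suppose first that $G$ is regular. Then case a) always holds. Thus $\varphi(y)=\gamma y+\log a$ with $\gamma>0$, and $\eta(h)=\gamma h+s(t_0)$. By Lemma 1 i),
$$k(w)-\tilde k(\gamma w+\log a+s(t_0))$$
is an exponential polynomial. By Lemma 1 iii), for given $\gamma$ at most one shift of $\tilde k$ has this property. So $s(t_0)$ is a constant $\log a'$. Hence $\tilde H=\gamma H+\log a'$ at all good points, and everywhere by right continuity. The baselines determine $\gamma$ and $a'$, and the links then determine $aa'$.

Suppose next that $G$ is of odds type. Then conclusion b) holds. Indeed, in case a) the last display shows that $\tilde G$ is of odds type with the same $\theta$ and with $\tilde\lambda=\lambda/\gamma$, which gives b) as well. Write $v=e^{\lambda y}$ and $e^{\tilde\lambda\varphi(y)}=M(v)$, with $M$ a Möbius map. Put $\mathcal A=cA^\lambda$ and $\tilde{\mathcal A}=\tilde c\tilde A^{\tilde\lambda}$.

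The exponential polynomials in (3) contribute finite rank. So the rational functions
$$\frac{\mathrm d}{\mathrm dv}\log\frac{1+v\mathcal A(t)}{1+M(v)\tilde{\mathcal A}(t)},\qquad 0<t<\tau,$$
span a finite dimensional space, and together they have only finitely many poles. The points $-1/\mathcal A(t)$ are distinct. For all but finitely many $t$, the pole at $-1/\mathcal A(t)$ must therefore cancel, which means
$$M(-1/\mathcal A(t))=-1/\tilde{\mathcal A}(t).$$
By right continuity this holds for all $t$. Letting $t\downarrow0$ gives $M(\infty)=\infty$, so $M(v)=a(v-b)$ and $1/\tilde{\mathcal A}=a/\mathcal A+ab$. This identity determines the real constants $a$ and $b$, and forces $a>0$. It is equivalent to (7). ∎

### S5 Proofs of the main results

*Proof of Theorem 1.* Fix $j\le d$ and a nonempty open set $U\subset\mathbb X$. By Condition 1, we can shrink $U$ so that none of the maps in that condition has a zero, for either representation. We shrink it further so that each $\mathrm df_j\wedge\mathrm d\tilde f_l$ is either identically zero or nowhere zero. The first alternative holds for at most one $l$.

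The difference $\sum_i\Lambda_i-\sum_l\tilde\Lambda_l=\tilde B-B$ has finite rank. Suppose that the first alternative holds for no $l$. Then Lemma 2, with $g_1=\log f_j$, shows that $k_j(y+\log A_j(t))$ has finite rank for $y$ in an interval. By Lemma 1 i), $G_j$ is of Cox type, a contradiction.

So there is exactly one such $l$. After shrinking $U$ again, $\log\tilde f_l=\varphi(\log f_j)$ with $\varphi$ smooth and $\varphi'\ne0$. Apply Lemma 2 with
$$F_1(y,t)=k_j(y+\log A_j(t))-\tilde k_l(\varphi(y)+\log\tilde A_l(t)),$$
and then Lemma 4. The conclusions of the theorem follow for the pair $(j,l)$, for all $t$ and for $\boldsymbol x$ in a nonempty open subset of $U$.

It remains to show that one $l$ works on all of $\mathbb X$. For each $l$ that arises from some $U$, the constants in Lemma 4 do not depend on $U$. Define on $\mathbb X$ the smooth function
$$R_l=\tilde f_l-af_j^\gamma\qquad\text{or}\qquad R_l=\tilde f_l^{\tilde\lambda}-a(f_j^\lambda-b),$$
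according to the type of $G_j$. Let $Z_l$ be the closed set of points at which $R_l$ is flat. The finitely many sets $Z_l$ have a dense union, so they cover $\mathbb X$.

At a point of $Z_l$, the form $\mathrm d\tilde f_l$ is a smooth multiple of $\mathrm df_j$ plus a flat form. At a point of $Z_l\cap Z_{l'}$ with $l\ne l'$, the form $\mathrm d\tilde f_l\wedge\mathrm d\tilde f_{l'}$ would thus be flat, contrary to Condition 1. The sets are therefore disjoint. Since $\mathbb X$ is connected, one of them is all of $\mathbb X$.

The resulting map $j\mapsto l$ is injective, by Condition 1 for the first representation. Hence $d\le\tilde d$, and equality follows by symmetry.

For the converse, in case i) we have $\Lambda_j-\tilde\Lambda_j=Q_j(\log f_j+\log A_j)$, which has finite rank. In case ii), by (9), the logarithmic parts of $\Lambda_j$ and $\tilde\Lambda_j$ differ by $\theta\log(1+bcA_j^\lambda)$, and the remaining parts have finite rank. We take $\tilde B=B+\sum_j(\Lambda_j-\tilde\Lambda_j)$. ∎

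*Proof of Theorem 2.* Theorem 1 gives $\tilde d=d$ and matches the frail risks. If a frailty in $\mathcal V$ has a link of odds type, then $Q=0$ in (3), by Lemma 1 ii). The mean-one condition gives $\lambda=1$ and $c=1/\theta$, so the frailty is gamma. All other frailties in $\mathcal V$ have regular links.

In the regular case, $Q_j=0$ by Lemma 1 ii), so $\psi_j(u)=\tilde\psi_j(aa'u^\gamma)$. Both exponents are asymptotic to their argument at zero. Hence $\gamma=1$, $aa'=1$ and $\psi_j=\tilde\psi_j$.

In the gamma case, $\tilde V_j$ is gamma with the same shape, and (7) and (9) give (8). If $0<b<\inf f_j$, then (8) defines an admissible frail risk, and Condition 1 is preserved. Adding a frailty-free risk with regression function one and baseline $\theta\log(1+bA_j/\theta)$ restores the survival function. ∎

*Proof of Corollary 1.* By Theorem 1, for fixed $t$ the sum $\sum_jQ_j(\log f_j(\boldsymbol x)+\log A_j(t))$ is constant in $\boldsymbol x$. Also $Q_j(-\infty)=0$.

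If the range of $(f_1,\dots,f_d)$ has an interior point, each $Q_j$ is constant on an interval and hence zero. In the log-linear case, a nonzero exponent $s$ of $Q_j$ contributes the frequency $s\boldsymbol\beta_j\in\mathbb C^p$. These frequencies are nonzero and distinct, by Condition 1. Exponentials with distinct frequencies are linearly independent over the polynomials. So each $Q_j$ is a polynomial, and hence zero. ∎

*Proof of Corollary 2.* We use the argument of Doob (1949). The law of one observation determines $S_{\boldsymbol x}(t)$, $t<\tau$, for almost every $\boldsymbol x$, by the product-limit formula. By continuity it does so for every $\boldsymbol x$. By Theorem 2, it determines $\Psi$.

Draw $\vartheta$ from $\Pi$, then an infinite sample $\mathcal D_\infty$, and then $\vartheta'$ from the posterior given $\mathcal D_\infty$. The pairs $(\vartheta,\mathcal D_\infty)$ and $(\vartheta',\mathcal D_\infty)$ have the same law. By the strong law of large numbers, both parameters give an observation the limiting empirical distribution. So $\Psi(\vartheta)=\Psi(\vartheta')$ almost surely, and $\Psi(\vartheta)$ is almost surely a function of $\mathcal D_\infty$. Martingale convergence for $\Psi$ and $\Psi^2$, followed by Fubini's theorem, gives the claim. ∎
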